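# A Short Proof of the Local Regret Lower Bound for Online Nonconvex Optimization with a Single Gradient Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

Guan, Zhou and Liang (2023) proved a local regret lower bound for linear-span algorithms that receive one window-smoothed gradient per round. Their proof is a reduction to two offline complexity theorems, one for exact gradients and one for stochastic gradients. We give a direct proof that covers both cases and quotes no earlier result. The hard function is a sum of cubes, $\sum_i(2\tanh v_{i-1}+\tanh v_i)^3$. Its partial derivatives are weighted sums of two squares, and every property we need is read off that formula. We obtain $\Omega(T/w+T\min\{1,\sigma/\sqrt w\})$ for every horizon $T$, window size $w\le T$ and noise level $\sigma\ge0$. This contains the original theorem together with its endpoint exponent. We also give a short proof of the same paper's regret bound for SkipOGD.

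**Keywords:** Online nonconvex optimization; local regret; lower bound; zero-chain.

## 1. Introduction

In online nonconvex optimization, a learner chooses points $x_1,x_2,\ldots$ while the losses $f_1,f_2,\ldots$ change over time. Global minimization is out of reach, so Hazan et al. (2017) proposed charging the learner the squared gradient norm of the average of the last $w$ losses. The total charge over $T$ rounds is the *local regret*. It can be kept to $\mathcal O(T/w^2)$ if many gradients may be queried in each round.

The main theorem of Guan et al. (2023, Theorem 1) shows that one query per round is not enough for this rate. Their proof holds the loss fixed, takes $w=CT^\alpha$, and argues that small regret would contradict the offline lower bound of Carmon et al. (2020) for exact gradients, or that of Arjevani et al. (2023) for stochastic gradients. The difficulty lies inside those two theorems. Moreover, they are stated for functions with a bounded initial gap, whereas the online problem requires bounded Lipschitz losses. A complete verification therefore has to go into their constructions.

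This paper gives self-contained proofs in two settings.

(a) **Window-smoothed single gradient oracle (Window-SGO) feedback.** Our main contribution is a proof of the lower bound from one derivative formula, one induction and Markov's inequality. The new ingredient is the hard function. The usual one couples neighboring coordinates through a flat gate and a sigmoid, and then adds a mirrored term to handle negative coordinates. We replace all of this by a cube. The derivative of a cube vanishes at zero, so coordinates must be discovered in order. It is also nonnegative, so neighboring terms cannot cancel. The same construction handles all noise levels and all window sizes.

(b) **Window-smoothed single function value oracle (Window-SVO) feedback.** As a complement, we reprove the guarantee for SkipOGD (Guan et al., 2023, Theorem 3). Completing a square before taking expectations removes the smoothed surrogate function, the formula for the mean of the estimator, and the variance lemma.

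## 2. Related Works

**Local regret:** The criterion of Hazan et al. (2017) was extended by Aydore et al. (2019) and Hallak et al. (2021). The oracle models, the rates and the algorithm considered here are due to Guan et al. (2023). Restarting a hard instance on successive batches of rounds, as we do, is standard in nonstationary optimization (Besbes et al., 2015). To our knowledge, Guan et al. (2024) already combine this device with orthogonal copies of a chain in their lower bounds for unsmoothed losses. Jia et al. (2026) use a fresh coordinate in each round to prove an $\Omega(T/w^2)$ bound for bilevel problems.

**Lower bounds for finding stationary points:** Functions that reveal one coordinate per query are classical (Nesterov, 2003). The nonconvex chain of Carmon et al. (2020) has links
$$\Psi(-v_{i-1})\Phi(-v_i)-\Psi(v_{i-1})\Phi(v_i),$$
where $\Psi$ is a smooth gate vanishing on $(-\infty,1/2]$ and $\Phi$ is a Gaussian integral. Recent variants keep the gated design but use piecewise polynomial components (Peng et al., 2026; Yudin and Gasnikov, 2026), or a piecewise polynomial gate with $\Phi=1+\tanh$ (Liang and Luo, 2026).

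From Carmon et al. we borrow the use of monotone links and the idea of finding a large derivative at the first small coordinate. From Arjevani et al. (2023) we borrow the oracle that hides the next coordinate behind a biased coin. Section 3 of that paper treats zero-respecting algorithms without random rotations. Followed by the reduction of Guan et al., it is the shortest earlier route we know, and it compares with ours as follows.

| Step | Earlier route | This paper |
|---|---|---|
| Hard function | Gate, sigmoid, mirrored products, and a lemma of scalar estimates | One cube per link |
| Large gradient | Sign analysis of a four-term derivative | A sum of two squares |
| Slow progress | An adapted progress process and a Chernoff bound | A count of heads and its mean |
| Passage to regret | Two contradictions with offline complexity bounds, for $w=CT^\alpha$ | One sum, for every $w$ |

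The flat gate lets those papers treat algorithms that leave the span of their gradients. The theorem considered here concerns linear-span algorithms, and so does not need it.

**Finite-difference methods:** Viewing a difference quotient as an inexact directional derivative is a known alternative to smoothing in offline optimization (e.g., Kozak et al., 2021; Ye, 2026). Robert and Bianchin (2026) analyze an online direct-search method without smoothing. Section 5 applies this viewpoint to SkipOGD.

## 3. Problem Formulation

Fix integers $1\le w\le T$. The losses $f_t:\mathbb R^d\to\mathbb R$ are differentiable, with $f_t=0$ for $t\le0$. The learner starts at a given point $x_1$. All norms are Euclidean.

**Definition 1 (Hazan et al., 2017)** *The window average and the local regret are*
$$F_{t,w}(x):=\frac1w\sum_{s=t-w+1}^{t}f_s(x),\qquad \mathfrak R_w(T):=\sum_{t=1}^T\|\nabla F_{t,w}(x_t)\|^2.$$

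We consider two kinds of feedback.

- **Window-SGO:** after choosing $x_t$, the learner sees one estimate $G_t(x_t)$ of $\nabla F_{t,w}(x_t)$.
- **Window-SVO:** in round $t$, the learner sees the value of $F_{t,w}$ at one point of its choice.

## 4. The Lower Bound with Window-SGO Feedback

The algorithm class and the assumptions are those of Guan et al. (2023).

**Definition 2 (Linear span)** *An algorithm is linear-span if every run satisfies*
$$x_{t+1}\in x_1+\operatorname{span}\{G_1(x_1),\ldots,G_t(x_t)\}\quad\text{for all }t.$$
*The coefficients may be adaptive and random.*

**Assumption 1** *Each $f_t$ is $L_0$-Lipschitz, has an $L_1$-Lipschitz gradient, and satisfies $|f_t|\le M$ on $\mathbb R^d$.*

**Assumption 2** *For all $t$ and $x$, we have $\mathbb E[G_t(x)]=\nabla F_{t,w}(x)$ and $\mathbb E\|G_t(x)-\nabla F_{t,w}(x)\|^2\le\sigma^2$.*

We prove the lower bound in the following explicit form.

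**Theorem 1** *Let $L_0,L_1,M>0$, $\sigma\ge0$ and $1\le w\le T$. Put*
$$c:=\frac{\min\{1,L_0,L_1,M\}}{108},\qquad \rho:=\max\left\{\frac1w,\ \min\left\{1,\frac{\sigma}{\sqrt w}\right\}\right\}.$$
*For every $d\ge2T$ and $x_1\in\mathbb R^d$, there are deterministic losses $\{f_t\}$ and independent oracles $\{G_t\}$, satisfying Assumptions 1 and 2, on which every linear-span algorithm has*
$$\mathbb E[\mathfrak R_w(T)]\ge\frac{c^2}{1024}\,\rho\,T.$$

**Corollary 1** *On the same instance, for every $\gamma\ge1$,*
$$\mathbb E[\mathfrak R_w(T)]\ge\frac{c^2}{2048}\left(\frac{T}{w^\gamma}+\min\left\{T,\frac{\sigma T}{w^{\gamma/2}}\right\}\right).$$

The corollary holds because a maximum of two numbers is at least their average, and $w^\gamma\ge w$.

**Discussion.** Theorem 1 of Guan et al. (2023) asserts the bound $\Omega(T/w^\gamma)+\Omega(\sigma T/w^{\gamma/2})$ when $w\le\mathcal O(T^\alpha)$, $0\le\alpha\le1$ and $\gamma>1/\alpha$. As here, the dimension may grow with $T$. These conditions force $\gamma>1$, so Corollary 1 covers their whole range. The endpoint $\gamma=1$ gives both parts of their Corollary 1.

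The truncation at $T$ loses nothing. It is inactive when $\sigma\le w^{\gamma/2}$, and for any fixed $\sigma$ it changes the bound by at most the constant factor $\max\{1,\sigma\}$. A bound uniform in $\sigma$ must be truncated, since $\mathfrak R_w(T)\le L_0^2T$ always holds. Online gradient descent attains $\mathcal O(T/w+\sigma T/\sqrt w)$ (Guan et al., 2023, Theorem 2), so the order $\rho T$ is optimal. We do not use this upper bound.

We now define the hard function. For $v\in\mathbb R^n$, set $y_0:=1$ and
$$y_i:=\tanh(\sqrt n\,v_i),\qquad z_i:=2y_{i-1}+y_i\quad(1\le i\le n),\qquad h(v):=\frac{c}{3n}\sum_{i=1}^n z_i^3. \tag{1}$$
With the convention $z_{n+1}:=0$, differentiation gives
$$\partial_ih(v)=\frac{c}{\sqrt n}\,(1-y_i^2)\,(z_i^2+2z_{i+1}^2). \tag{2}$$
Let $\ell(v)$ be the index of the last nonzero coordinate of $v$, with $\ell(0):=0$.

**Lemma 1** *The function $h$ has the following properties.*

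(i). *$|h|\le9c$, $\ 0\le\partial_ih\le27c/\sqrt n$, and $\nabla h$ is $108c$-Lipschitz.*

(ii). *$\partial_ih(v)=0$ whenever $i>\ell(v)+1$.*

(iii). *If $v_n=0$, then $\|\nabla h(v)\|\ge 3c/(16\sqrt n)$.*

Thus a query uncovers at most one coordinate, and the squared gradient norm stays at least of order $1/n$ until all $n$ coordinates are uncovered. To prove Theorem 1, we present a fresh copy of $h$ every $w$ rounds and reveal the next coordinate with probability $n/(2w)$. This creates variance at most of order $w/n^2$, and none if $n=2w$. We can therefore take $n$ of order $1/\rho$. The complete proof is in Appendix A.

## 5. The Upper Bound with Window-SVO Feedback

SkipOGD (Guan et al., 2023) has a stepsize $\eta$ and a radius $\delta>0$. In an odd round $t$, it observes $F_{t,w}(x_t)$ and keeps $x_{t+1}=x_t$. In an even round $t$, it draws an independent uniform unit vector $u_t$, observes $F_{t,w}(x_t+\delta u_t)$, and sets
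$$x_{t+1}=x_t-\eta d\,q_tu_t,\qquad q_t:=\frac{F_{t,w}(x_t+\delta u_t)-F_{t-1,w}(x_t)}{\delta}.$$

**Theorem 2** *Under Assumption 1, SkipOGD with $\eta=1/(3L_1d)$ has*
$$\mathbb E[\mathfrak R_w(T)]\le\frac{108L_1M\,dT}{w}+3dT\left(\frac{L_1\delta}{2}+\frac{2M}{w\delta}\right)^2+\frac{8L_0^2T}{w^2}.$$

The right-hand side is $\mathcal O(dT/w)+\mathcal O(dT/(w^2\delta^2))+\mathcal O(d\delta^2T)$, which is Theorem 3 of Guan et al. (2023). For $\delta=1/\sqrt w$ it becomes $\mathcal O(dT/w)$. The proof, in Appendix B, uses only two facts about the distribution of the directions: $\|u_t\|=1$ and $\mathbb E[u_tu_t^\top]=I/d$.

## 6. Conclusion

The local regret lower bound for one gradient per round follows directly from a sum of cubes and a count of coin tosses. For each window size and noise level, a single instance defeats all linear-span algorithms at the optimal rate. The function (1) may also shorten other linear-span lower bounds that currently rely on gated chains.

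## References

Yossi Arjevani, Yair Carmon, John C. Duchi, Dylan J. Foster, Nathan Srebro, and Blake Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 199:165–214, 2023.

Sergul Aydore, Tianhao Zhu, and Dean P. Foster. Dynamic local regret for non-convex online forecasting. In *NeurIPS*, 2019.

Omar Besbes, Yonatan Gur, and Assaf Zeevi. Non-stationary stochastic optimization. *Operations Research*, 63(5):1227–1244, 2015.

Yair Carmon, John C. Duchi, Oliver Hinder, and Aaron Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 184:71–120, 2020.

Ziwei Guan, Yi Zhou, and Yingbin Liang. Online nonconvex optimization with limited instantaneous oracle feedback. In *COLT*, PMLR 195:3328–3355, 2023.

Ziwei Guan, Yi Zhou, and Yingbin Liang. On the hardness of online nonconvex optimization with single oracle feedback. In *ICLR*, 2024.

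Nadav Hallak, Panayotis Mertikopoulos, and Volkan Cevher. Regret minimization in stochastic non-convex learning via a proximal-gradient approach. In *ICML*, pages 4008–4017, 2021.

Elad Hazan, Karan Singh, and Cyril Zhang. Efficient regret minimization in non-convex games. In *ICML*, pages 1433–1441, 2017.

Tingkai Jia, Haiguang Wang, and Cheng Chen. Achieving better local regret bound for online non-convex bilevel optimization. arXiv:2602.06457, 2026.

David Kozak, Cesare Molinari, Lorenzo Rosasco, Luis Tenorio, and Silvia Villa. Zeroth order optimization with orthogonal random directions. arXiv:2107.03941, 2021.

Yanpeng Liang and Luo Luo. On the complexity of finding stationary points in stochastic $(L_0,L_1)$-smooth nonconvex optimization. arXiv:2610.21692, 2026.

Yurii Nesterov. *Introductory Lectures on Convex Optimization: A Basic Course*. Springer, 2003.

Yuxing Peng, Zhiqing Tang, and Weijia Jia. Lower bounds for smooth nonconvex zeroth-order optimization: The price of determinism under low curvature trace. arXiv:2610.27550, 2026.

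Gaspar Robert and Gianluca Bianchin. Direct search methods for online nonconvex optimization under inexact bandit feedback. arXiv:2608.08979, 2026.

Haishan Ye. High-probability guarantees for random zeroth-order gradient descent on smooth functions. arXiv:2605.26547, 2026.

Nikita Yudin and Alexander Gasnikov. Optimal Gauss-Newton methods: Lower complexity bounds and matching algorithms for nonlinear systems. arXiv:2612.00355, 2026.

## Appendix A. Proofs of Section 4

### A.1. Proof of Lemma 1

(i). Since $|y_i|\le1$ and $|z_i|\le3$, the first two bounds follow from eqs. (1) and (2). For the third, regard the two factors in eq. (2) as vector-valued functions of $y\in[-1,1]^n$.

The vector $(1-y_i^2)_i$ is $2$-Lipschitz, with entries in $[0,1]$. The vector $(z_i)_i$ is $3$-Lipschitz, so $(z_i^2)_i$ is $18$-Lipschitz. Hence $(z_i^2+2z_{i+1}^2)_i$ is $54$-Lipschitz, with entries in $[0,27]$. The entrywise product of the two factors thus has Lipschitz constant at most $2\cdot27+54=108$. The map $v\mapsto y$ is $\sqrt n$-Lipschitz, which cancels the $1/\sqrt n$ in eq. (2).

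(ii). If $i>\ell(v)+1$, then $y_{i-1}=\cdots=y_n=0$. Hence $z_i=z_{i+1}=0$.

(iii). Since $y_0=1$ and $y_n=0$, there is a first index $i\ge1$ with $|y_i|\le1/2$. For this index, $|z_i|\ge2|y_{i-1}|-|y_i|\ge1/2$. By eq. (2), $\partial_ih(v)\ge\frac{c}{\sqrt n}\cdot\frac34\cdot\frac14$. ∎

### A.2. Proof of Theorem 1

By translation, assume $x_1=0$. Set
$$n:=\lceil2/\rho\rceil,\qquad p:=\frac{n}{2w},\qquad J:=\lfloor T/w\rfloor.$$
Since $1/w\le\rho\le1$, we have $n\le2w$ and $n\le3/\rho$. In particular, $p\le1$ and $nJ\le d$.

**The losses.** Choose $J$ disjoint blocks of $n$ coordinates, and write $x^j\in\mathbb R^n$ for block $j$ of $x$. For $1\le j\le J$, epoch $j$ consists of the rounds $t=(j-1)w+k$ with $1\le k\le w$. In these rounds put $f_t(x):=h(x^j)$. For $t>Jw$, put $f_t:=0$ and let $G_t$ be the exact gradient of $F_{t,w}$.

Lemma 1(i) gives $\|\nabla h\|\le27c$, so Assumption 1 holds by that lemma and the choice of $c$. In round $k$ of epoch $j$,
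$$F_{t,w}(x)=\frac kw\,h(x^j)+\frac{w-k}{w}\,h(x^{j-1}), \tag{3}$$
where the second term is omitted if $j=1$.

**The oracle.** Let $\xi_t$ be independent Bernoulli$(p)$ variables. For $t$ in epoch $j$, form $G_t(x)$ from $\nabla F_{t,w}(x)$ by multiplying the coordinates $i>\ell(x^j)$ of block $j$ by $\xi_t/p$. This estimate is unbiased. By Lemma 1(i) and (ii), at most one affected gradient coordinate is nonzero, and its square is at most $(27c)^2/n\le1/n$. Therefore
$$\mathbb E\|G_t(x)-\nabla F_{t,w}(x)\|^2\le\frac{1-p}{pn}.$$
If $\rho=1/w$, then $p=1$ and the right-hand side is zero. Otherwise $\rho\le\sigma/\sqrt w$, and it is at most $2w/n^2\le w\rho^2/2\le\sigma^2$. So Assumption 2 holds.

**The regret.** Fix an epoch $j$. For $t$ in this epoch, let $S_t$ be the sum of $\xi_s$ over its rounds $s<t$. We claim that every run satisfies
$$\ell(x_t^j)\le S_t. \tag{4}$$
By eq. (3), responses from earlier epochs vanish on block $j$. So $x_t^j$ is a linear combination of the vectors $G_s(x_s)^j$ with $s<t$ in epoch $j$. In particular, it is zero in the first round of the epoch. By Lemma 1(ii), the definition of $G_s$, and induction, each of these vectors satisfies
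$$\ell\big(G_s(x_s)^j\big)\le\ell(x_s^j)+\xi_s\le S_s+\xi_s\le S_t.$$
This proves eq. (4).

Since $\mathbb E[S_t]\le wp=n/2$, Markov's inequality gives $S_t<n$ with probability at least $1/2$. On this event, the last coordinate of $x_t^j$ is zero. Keeping only block $j$ of the gradient of eq. (3) and applying Lemma 1(iii), we obtain in round $k$ of the epoch
$$\mathbb E\|\nabla F_{t,w}(x_t)\|^2\ge\frac12\left(\frac kw\right)^2\frac{9c^2}{256\,n}.$$
Finally, $\sum_{k=1}^w(k/w)^2\ge w/3$, $Jw\ge T/2$ and $1/n\ge\rho/3$. Summing over all epochs gives
$$\mathbb E[\mathfrak R_w(T)]\ge\frac{Jw}{3}\cdot\frac{9c^2}{512\,n}\ge\frac{c^2}{1024}\,\rho\,T.\qquad∎$$

## Appendix B. Proof of Section 5

### B.1. Proof of Theorem 2

Write $F_t$ for $F_{t,w}$. Since $F_t-F_{t-1}=(f_t-f_{t-w})/w$, we have everywhere
$$|F_t-F_{t-1}|\le\frac{2M}{w},\qquad\|\nabla F_t-\nabla F_{t-1}\|\le\frac{2L_0}{w}. \tag{5}$$
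Let $t$ be even and put $g_t:=\langle\nabla F_t(x_t),u_t\rangle$. Smoothness and eq. (5) give
$$|q_t-g_t|\le\varepsilon:=\frac{L_1\delta}{2}+\frac{2M}{w\delta}.$$
The update is $x_{t+1}=x_t-\lambda q_tu_t$ with $\lambda:=1/(3L_1)$. Using smoothness and $L_1\lambda\le1$,
$$F_t(x_{t+1})-F_t(x_t)\le-\lambda q_tg_t+\frac\lambda2q_t^2=\frac\lambda2\big((q_t-g_t)^2-g_t^2\big)\le\frac\lambda2(\varepsilon^2-g_t^2).$$
Since $x_{t+2}=x_{t+1}$, eq. (5) turns this into
$$g_t^2\le6L_1\left(F_t(x_t)-F_{t+2}(x_{t+2})+\frac{4M}{w}\right)+\varepsilon^2.$$
Sum over $t=2,4,\ldots,2\lceil T/2\rceil$, continuing the recursion past round $T$ where needed. There are at most $T$ terms, and the telescoping part is at most $2M\le2MT/w$. Hence
$$\sum_{t\text{ even}}g_t^2\le\frac{36L_1MT}{w}+T\varepsilon^2. \tag{6}$$

By symmetry, $\mathbb E[u_tu_t^\top]=I/d$. As $u_t$ is independent of $\nabla F_t(x_t)$, we get $\mathbb E\|\nabla F_t(x_t)\|^2=d\,\mathbb E[g_t^2]$. In the preceding odd round, $x_{t-1}=x_t$, so eq. (5) gives
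$$\|\nabla F_{t-1}(x_{t-1})\|^2\le2\|\nabla F_t(x_t)\|^2+\frac{8L_0^2}{w^2}.$$
Thus $\mathbb E[\mathfrak R_w(T)]\le3d\sum_{t\text{ even}}\mathbb E[g_t^2]+8L_0^2T/w^2$, and eq. (6) completes the proof. ∎
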